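# Pinning Down the Width Needed for Learning Over-parameterized ReLU Nets in Very High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to one logarithmic factor, the width at which small-step gradient descent fits every bounded labelling of $n$ linearly independent inputs with a two-layer ReLU network. Let $\sigma$ be a lower bound on the smallest singular value of the data matrix. For $\exp(-n^{1/5})\le\sigma\le c/\sqrt{\log n}$, the worst-case width lies between constant multiples of $n/(\sigma^2\log(n/\sigma))$ and $n/\sigma^2$. The main result is the lower bound. We construct explicit data on which randomly initialized gradient descent switches off every neuron on one sample and converges to a spurious local minimum. The width may be far larger than $n$, and the step size arbitrarily small. This shows how far the cubic width condition of He (2022) can be improved, and it disproves the condition $md=\widetilde\Omega(n^2/\sin\theta^*)$ conjectured there, already for $d=n$.

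**Keywords:** Very High-Dimensional Learning, Over-parameterization, Gradient Descent, Lower Bounds, Activation Matrix

## 1. The Big Picture

### 1.1 The Width Puzzle

Two ReLU neurons with opposite output signs can interpolate any labels on linearly independent inputs. Whatever further width is needed in this regime is therefore needed by the training algorithm.

He (2022) studied gradient descent (GD) for $n$ inputs in dimension $d\ge n$, assuming $\sigma_{\min}(X)=\Omega(\log^{-\hbar}n)$. That paper states a convergence guarantee at width $m=\Omega(n^3\log^{10\hbar+3}n/\sin\theta^*)$, where $\theta^*$ is the smallest angle between two input lines. It conjectures that the minimal condition is $md=\widetilde\Omega(n^2/\sin\theta^*)$. We ask what the true requirement is.

### 1.2 Prior Art and Limitations

**(1) Sufficient widths.** Let $\lambda_0$ be the least eigenvalue of the neural tangent kernel. Du et al. (2019) and Song and Yang (2019) require widths of order $n^6/\lambda_0^4$ and $n^4/\lambda_0^4$, up to logarithms. For linearly independent inputs, the result of Oymak and Soltanolkotabi (2020) gives $n\|X\|^6/\sigma^8$, with a slightly different output layer. Chen et al. (2022) prove convergence of gradient flow on such inputs, in mean-field scaling, by counting the active neurons of each sample. Dana et al. (2025) train both layers and reach logarithmic width when $\|X^\top X-I\|\lesssim n^{-1/2}$.

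**(2) Necessary widths.** Munteanu et al. (2022) prove an $\Omega(n)$ bound for planar data. It comes from expressivity, which is no obstacle for linearly independent inputs. The failure example of Brutzkus et al. (2018) concerns narrow networks.

**(3) Failure of wide networks.** Holzmüller and Steinwart (2022) and Boursier and Flammarion (2025) exhibit failure at large width. They use zero initial biases and small initialization, respectively, and their inputs are linearly dependent.

We know of no earlier superlinear lower bound for linearly independent inputs under the standard Gaussian initialization.

### 1.3 Reflections and Motivations

On linearly independent inputs, a nonzero residual has zero gradient only if some sample has no active neuron. At initialization each sample has about $m/2$ of them, so a lower bound must make GD remove them all.

Two things oppose this. First, a sample pushes neurons with opposite output signs in opposite directions, while we must push both kinds the same way. Second, the removal must last forever, although discrete GD keeps crossing ReLU kinks and has no smooth descent lemma.

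### 1.4 Contributions and Key Intuitions

**Main contributions.** Theorem 1 shows that GD can fail at width of order $n/(\sigma^2\log(n/\sigma))$, for an explicit range of step sizes that includes He's. Theorem 2 shows that width of order $n/\sigma^2$ suffices for small steps.

**Key intuitions.** The hard dataset has three kinds of samples.

1. *Drivers supply a force.* Their labels lie along a direction with singular value about $\sigma$. Fitting them moves every neuron by about $\sqrt{n/m}/\sigma$, in a direction set by its output sign.
2. *Relays rectify the force.* The residual of a relay cancels the force on its active neurons. Inactive positive neurons rise to the kink and stop, while inactive negative neurons keep falling.
3. *The target feels a one-sided push.* A combination of the direct and rectified forces lowers every neuron on the target. A displacement of order $\sqrt{\log m}$ then switches all of them off.

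### 1.5 Main Mathematical Tools

We use Hoeffding's inequality, Gaussian concentration and nets (Vershynin, 2018), and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990). Everything after initialization is deterministic. Lemma 6 follows the top neuron of each sign. Dana et al. (2025) follow a top neuron for the opposite purpose, to show that it survives.

### 1.6 Roadmap of the Paper

Section 2 fixes the model, Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2. Problem Formulation

### 2.1 Network Architecture and Model Setup

We use the model of He (2022). A dataset consists of unit vectors $x_1,\dots,x_n\in\mathbb R^d$, the columns of $X$, and labels $|y_i|\le1$. With $\phi(z)=\max\{z,0\}$, put

$$f(W,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\phi(w_j\cdot x),\qquad r_i=f(W,x_i)-y_i,\qquad \mathcal L=\tfrac12\|r\|^2 .$$

The signs $a_j$ are uniform on $\{\pm1\}$ and stay fixed. The initial weights are $w_j(0)\sim\mathcal N(0,I_d)$, and all these variables are independent. A neuron is *positive* or *negative* according to $a_j$.

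Let $z_{ij}=w_j\cdot x_i$ and $\psi_{ij}=\mathbb I\{z_{ij}\ge0\}$. Neuron $j$ is *active* on sample $i$ if $\psi_{ij}=1$, and $\Psi=(\psi_{ij})$ is the activation matrix. Iteration $k$ is assigned the time $t=k\eta$, so GD reads

$$w_j(t+\eta)-w_j(t)=-\eta_j\sum_i\psi_{ij}(t)\,r_i(t)\,x_i,\qquad \eta_j:=\eta a_j/\sqrt m. \tag{1}$$

### 2.2 Notations

All times lie in $\eta\mathbb N$. We write $\Delta g(t)=g(t+\eta)-g(t)$ and $\int_a^b g=\eta\sum_{a\le t<b}g(t)$. Unmarked norms are Euclidean or spectral. As in He (2022), $\kappa=\|X\|/\sigma_{\min}(X)$ and $\lambda^*=\lambda_{\min}(\mho)$, where $\mho=\mathbb E[\Psi(0)\Psi(0)^\top]/m$.

## 3. Theoretical Guarantees and Implications

**Theorem 1 (Failure of Gradient Descent).** There are absolute constants $c,n_0>0$ with the following property. For all $d\ge n\ge n_0$ and $n\le m\le\exp(n^{1/4})$, there is a dataset with

$$\sigma_{\min}^2(X)\ge\frac{c\,n}{m\log m}$$

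such that, for every step size $0<\eta\le c\,\sigma_{\min}^2(X)/\|X\|^4$, with probability at least $1-1/m$, GD converges to a local minimum with

$$\mathcal L\ \ge\ \tfrac12\min\Big\{1,\ \frac{c\,n^2}{m\log m}\Big\},$$

while the global minimum of $\mathcal L$ is zero.

**Remark.** Since $\lambda^*\le1/2$ and $\|X\|^2\le n$, He's step size $\lambda^*/(2\kappa^2n^{3/2})$ is at most $\sigma_{\min}^2(X)/(4\sqrt n\|X\|^4)$. It is therefore covered for large $n$.

**Theorem 2 (Matching Convergence Guarantee).** There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $\sigma_{\min}(X)\ge\sigma>0$ and $m\ge Cn\sigma^{-2}\log(3/\delta)$. For every $\eta$ below a threshold $\eta_0(n,\sigma)>0$, with probability at least $1-\delta$,

$$\mathcal L(W(t))\le2e^{-\sigma^2t/16}\mathcal L(W(0))\quad\text{for all }t .$$

**Remark.** The role of Theorem 2 is to show that Theorem 1 is nearly sharp. Its proof combines the active-neuron count of Chen et al. (2022) with a path-length bound as in Oymak and Soltanolkotabi (2020). The passage to discrete time uses the chain rule along subgradient curves (Davis et al., 2020), and it gives no explicit $\eta_0$.

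The theorems have three consequences.

**1. The optimal width.** Let $m^*(n,\sigma)$ be the least $M$ such that, for all $m\ge M$, all datasets with $\sigma_{\min}(X)\ge\sigma$ and all sufficiently small $\eta$, the loss tends to zero with probability at least $1/2$. For $n\ge n_0$ and $\exp(-n^{1/5})\le\sigma\le c'/\sqrt{\log n}$,

$$\frac{c'\,n}{\sigma^2\log(n/\sigma)}\ \le\ m^*(n,\sigma)\ \le\ \frac{C'n}{\sigma^2},$$

with absolute constants $c',C'$, in every dimension $d\ge n$. For the lower bound, apply Theorem 1 with $m=\lfloor cn/(2\sigma^2\log(n/\sigma))\rfloor$. Table 1 specializes this to He's regime.

| Result | Status | Order of the width |
|---|---|---|
| He (2022) | sufficient | $n^3\log^{10\hbar+3}n/\sin\theta^*$ |
| Theorem 2 | sufficient for small steps | $n\log^{2\hbar}n$ |
| Theorem 1 | necessary | $n\log^{2\hbar-1}n$ |

*Table 1: Widths for $\sigma=\log^{-\hbar}n$ with $\hbar>1/2$.*

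**2. He's first conjecture is false.** The distance from one input to the line through another is at least $\sigma_{\min}(X)$, so $\sin\theta^*\ge\sigma_{\min}(X)$. Take $d=n$ and $m=\lceil n^{3/2}\rceil$ in Theorem 1. Then $md$ exceeds $n^2/\sin\theta^*$ by a factor of at least $n^{1/4-o(1)}$, yet the loss converges to $1/2$.

**3. A good initial activation matrix does not prevent failure.** Write $X^\top X=G+\sigma^2I$ with $\sigma=\sigma_{\min}(X)$, so that $G\succeq0$. Then

$$\mho=\tfrac14\mathbf 1\mathbf 1^\top+\tfrac1{2\pi}\arcsin G+\tfrac1{2\pi}\arccos(1-\sigma^2)\,I .$$

The entrywise arcsine is positive semidefinite by Schur's product theorem, so $\lambda^*\ge\sigma/5$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives $\sigma_{\min}^2(\Psi(0))\ge\lambda^*m/2$, except with probability $ne^{-\lambda^*m/(8n)}$. In the preceding example this probability tends to zero. Training nevertheless turns one row of $\Psi$ into zero.

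## 4. Trajectory Analysis: In Search of the Obstruction

### 4.1 High-Level Proof Strategy and Roadmap

**Step 1** builds the data and isolates a good initialization event (Sections 4.2 and 4.3). **Step 2** studies one sample under external forces (Section 4.4). **Step 3** follows the trajectory until the target is switched off (Sections 4.5 and 4.6). **Step 4** shows that the target stays off (Section 4.7). Theorem 2 is proved separately in Section 4.8.

In Sections 4.2–4.7, $\gamma$ is a sufficiently small absolute constant, and $n_0$ is chosen after $\gamma$. The symbols $C$ and $O(\cdot)$ hide absolute constants that do not depend on $\gamma$. Terms $o(1)$ vanish as $n\to\infty$ for fixed $\gamma$, uniformly in $m$, $\eta$ and time.

### 4.2 The Hard Dataset: Drivers, Relays and a Target

Set

$$\ell=\log m,\quad K=\lceil1000\ell\rceil,\quad N=2\lfloor\gamma^6n/2\rfloor,\quad s=\frac{\gamma^2}{100}\sqrt{\frac N{m\ell}},\quad\lambda=\frac{s^2}2,\quad F_0=\gamma s\sqrt N .$$

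Then $\ell^3\le N\le\gamma^6m$, $s=o(1)$, and

$$s\sqrt\ell\le\gamma^5,\qquad s\sqrt{m\ell}\le\gamma^2\sqrt N,\qquad \frac{F_0}{\sqrt m}\le\gamma^4s,\qquad\frac{F_0}{\lambda\sqrt m}=\frac{200\sqrt\ell}{\gamma}. \tag{2}$$

Split $[n]$ into two driver clusters $D_+,D_-$ of size $N$ each, a set $H$ of $K$ relays, one target $*$, and padding samples. Let $D=D_+\cup D_-$, and let $\epsilon_i=\pm1$ for $i\in D_\pm$. Take an orthonormal basis $\mathbf e_0,\dots,\mathbf e_n$ of $\mathbb R^{n+1}$ and put

$$\bar{\mathbf e}=K^{-1/2}\sum_{h\in H}\mathbf e_h,\qquad v=\bar{\mathbf e}-\frac{\gamma}{4\sqrt{1-\gamma^2}}\,\mathbf e_* .$$

The samples are as follows.

- **Drivers.** In each cluster, half of the labels are $+1$ and half are $-1$. The inputs are $x_i=\epsilon_i\alpha\,\mathbf e_0+s(\mathbf e_i+\gamma y_iv/\sqrt N)$, where $\alpha=1-o(1)$ makes them unit vectors.
- **Relays and padding.** $x_i=\mathbf e_i$ and $y_i=0$.
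- **Target.** $x_*=\gamma\bar{\mathbf e}+\sqrt{1-\gamma^2}\,\mathbf e_*$ and $y_*=\min\{1,\gamma^3F_0\}$.

The Gram matrix of the non-drivers is at least $(1-\gamma)I$. For a coefficient vector $u=(u_D,u')$, the inequality $\|a+b\|^2\ge\|a\|^2/2-\|b\|^2$ therefore gives

$$\|Xu\|^2\ge s^2\|u_D\|^2+\tfrac{1-\gamma}2\|u'\|^2-3\gamma^2s^2\|u_D\|^2\ge\tfrac{s^2}4\|u\|^2 .$$

Thus $\sigma_{\min}(X)\ge s/2$, as Theorem 1 requires. Two drivers with the same cluster and label show that $\sigma_{\min}(X)\le s$. Also $\|X\|^2\ge2N\alpha^2\ge N$. It thus suffices to treat

$$\eta\le\gamma s^2/N^2 .$$

The law of the preactivation process depends only on $X^\top X$, and all updates lie in the span of the inputs. Hence the example may be placed in any $\mathbb R^d$ with $d\ge n$.

For $i\in D$ we have $z_{ij}=\epsilon_ib_j+s\zeta_{ij}$, where

$$b_j=\alpha\,w_j\cdot\mathbf e_0,\qquad \zeta_{ij}=w_j\cdot\mathbf e_i+\gamma y_i(w_j\cdot v)/\sqrt N .$$

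Let $g_{ij}=w_j(0)\cdot\mathbf e_i$, and let $\zeta_j,g_j\in\mathbb R^D$ be the corresponding vectors. Define the driver force and the relay force on neuron $j$ by

$$F_j=-\frac{\gamma s}{\sqrt N}\sum_{i\in D}\psi_{ij}y_ir_i,\qquad U_j=\frac1{\sqrt K}\sum_{h\in H}\psi_{hj}r_h\qquad(1\le j\le m).$$

Since $v\cdot x_h=K^{-1/2}$ and $v\cdot x_*=3\gamma/4$, equation (1) gives, for $i\in D$ and $h\in H$,

$$\begin{aligned}
\Delta b_j&=-\eta_j\alpha^2\textstyle\sum_{i\in D}\epsilon_i\psi_{ij}r_i,\\
\Delta(w_j\cdot\mathbf e_i)&=-\eta_js\,\psi_{ij}r_i,\\
\Delta(w_j\cdot v)&=\eta_j\big(\|v\|^2F_j-U_j-\tfrac34\gamma\psi_{*j}r_*\big),\\
\Delta z_{hj}&=\eta_j\big(K^{-1/2}(F_j-\gamma\psi_{*j}r_*)-\psi_{hj}r_h\big),\\
\Delta z_{*j}&=\eta_j\big(\tfrac34\gamma F_j-\gamma U_j-\psi_{*j}r_*\big).
\end{aligned}\tag{3}$$

### 4.3 Characterizing the Initialization and the Driver Geometry

Let $\mathcal A_\pm=\{j:\pm b_j(0)>3\gamma^2\}$, and let $\mathcal B$ contain the remaining neurons. Let $\Pi$ be the projection of $\mathbb R^D$ that subtracts the mean on each cluster. Write $\bar r_\pm$ for the mean residual on $D_\pm$. For $b\in\mathbb R^m$ and $i\in D$, put

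$$f^\circ_i(b)=m^{-1/2}\sum_ja_j\phi(\epsilon_ib_j+sg_{ij}).$$

**Lemma 3 (Good Initialization).** With probability at least $1-1/m$, all of the following hold.

1. Every $|f(W(0),x_i)|$ is at most $4\sqrt\ell$. Every $|g_{ij}|$, $|w_j(0)\cdot v|$ and $|z_{*j}(0)|$ is at most $3\sqrt\ell$.
2. Both output signs occur. Each sample has at least $m/10$ neurons with $z_{ij}(0)\ge1$. Moreover, $|\mathcal A_\pm|=(\frac12+O(\gamma^2))m$.
3. Each neuron has $z_{hj}(0)\le-0.01$ for at least $0.4K$ relays, and $z_{hj}(0)\ge-2$ for at least $0.9K$ relays.
4. For each neuron and each cluster, the empirical distribution function of the $g_{ij}$ is uniformly within $\ell^{-1/2}$ of the standard normal distribution function $\Phi$.
5. $\sup_{b\in\mathbb R^m}\|\Pi f^\circ(b)\|=O(s\sqrt m)$.

**Remark.** Since $s\sqrt m=o(\sqrt N)$, part 5 says that no choice of the $b_j$ alone can fit the driver labels.

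**Proof.** For a standard normal $g$, we have $\mathbb Ee^{\theta a_j\phi(g)}\le\mathbb E\cosh(\theta g)=e^{\theta^2/2}$. So each initial output is 1-subgaussian. Parts 1–3 now follow from Gaussian tails, Hoeffding's inequality and union bounds. By DKW, part 4 fails with probability at most $4me^{-2N/\ell}$.

For part 5, fix a unit vector $u$ that is supported on one cluster and has sum zero. Let $Y_j=\sup_\beta|\sum_iu_i\phi(\beta+g_{ij})|$. Writing $\phi$ as the integral of its derivative gives

$$\mathbb EY_j\le\int_{\mathbb R}\mathbb E\Big|\sum_iu_i\mathbb I\{\beta+g_{ij}\ge0\}\Big|\,d\beta\le\int_{\mathbb R}\sqrt{\Phi(\beta)(1-\Phi(\beta))}\,d\beta=O(1).$$

The sum $\sum_jY_j$ is $\sqrt m$-Lipschitz in $(g_{ij})$, so it is $O(m)$ except with probability $e^{-m/2}$. Also $|\langle u,f^\circ(b)\rangle|\le sm^{-1/2}\sum_jY_j$ for all $b$. A union bound over a $\frac12$-net of at most $5^N$ vectors per cluster proves part 5. Each of the five failure probabilities is $o(1/m)$. ∎

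We work on this event until the end of Section 4.7. Consider the condition

$$\|\zeta_j-g_j\|\le\gamma^{-5/2}\sqrt\ell\quad\text{for all }j. \tag{G}$$

**Lemma 4 (Driver Geometry).**

(a) Whenever (G) holds, all $s|\zeta_{ij}|$ are at most $\gamma^2$, and every neuron is active on $N+o(N)$ drivers.

(b) Suppose (G) holds on $[0,t+\eta]$ and $\|r_D\|\le200\sqrt{N\ell}$ on $[0,t]$. Then, on $[0,t+\eta]$, each $j\in\mathcal A_\pm$ has $\pm b_j>2\gamma^2$. In particular it is active on all of $D_\pm$ and on none of $D_\mp$.

**Proof.** (a) The first claim follows from (2) and Lemma 3(1). At most $\gamma^{-5}\ell^2=o(N)$ coordinates of $\zeta_j-g_j$ exceed $\ell^{-1/2}$ in absolute value. By Lemma 3(4), the number of active drivers is $N\Phi(b_j/s)+N\Phi(-b_j/s)+o(N)$, which equals $N+o(N)$.

(b) Put $\beta_\pm(\tau)=\alpha^2Nm^{-1/2}\int_0^\tau\bar r_\pm$. Whenever $\pm b_j>\gamma^2$, equation (3) gives $\pm\Delta b_j=-a_j\Delta\beta_\pm$. One step changes $b_j$ and $\beta_\pm$ by $o(1)$.

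Suppose $|\beta_\pm|\le\gamma^2$ on $[0,\tau]$. Then the conclusion holds on $[0,\tau]$. Moreover, $|b_j|\le5\gamma^2$ there for $j\in\mathcal B$, because an excursion of $|b_j|$ above $\gamma^2$ starts at height at most $3\gamma^2$ and moves by at most $2\gamma^2$. If $\tau\le t$, it follows that

$$\bar r_\pm(\tau)-\bar r_\pm(0)=-|\mathcal A_\pm|m^{-1/2}\beta_\pm(\tau)+O(\gamma^4\sqrt m).$$

The error comes from the $O(\gamma^2m)$ biases in $\mathcal B$. The changes in the $\zeta_j$ contribute only $O(s\sqrt m\,\gamma^{-5/2}\sqrt{\ell/N})=o(\sqrt m)$. The left side is $O(\sqrt\ell)$, so $\beta_\pm(\tau)=O(\gamma^4)$. Hence $|\beta_\pm(\tau+\eta)|\le\gamma^2$, and induction completes the proof. ∎

### 4.4 One Sample under External Forces

In this subsection $z_1,\dots,z_m$ are real sequences and $r=m^{-1/2}\sum_ja_j\phi(z_j)-y$.

**Lemma 5 (The Residual Tracks the Force).** Let $\eta\le1/100$. On $[t_a,t_b)$, suppose

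$$\Delta z_j=\eta_j(p_j-\mathbb I\{z_j\ge0\}r),\qquad|p_j-Q|\le B .$$

Here $Q\ge0$ and $B>0$ are nonincreasing and satisfy

$$|\Delta B|\le\eta B/20,\qquad\eta Q+|\Delta Q|/\eta\le B/100,\qquad\eta(Q+B)\le\sqrt m/20 .$$

Assume either (a) at each of these steps at least $m/10$ indices have $z_j\ge1/2$, or (b) $Q=0$ and $B$ is constant. If $|r-Q|\le3B$ at $t_a$, then $|r-Q|\le4B$ on $[t_a,t_b]$.

**Proof.** Let $\mu=\eta(|Q|+B)/\sqrt m$. Define $\hat r$ like $r$, with $\phi(z_j)$ replaced by $\max\{z_j,\mu\}$ for positive neurons. Then $0\le\hat r-r\le B/50$.

We show by induction that $E:=\hat r-Q\le4B$. The same argument with $a_j,y,p_j,Q$ negated gives the lower bound, and we run the two inductions together.

We have $p_j-r\le G:=1.02B-E$. The term of an inactive neuron in $\hat r$ cannot increase, because $z_j$ moves by at most $\mu$ and $\mu$ is nonincreasing. The term of an active neuron increases by at most $\eta\max\{G,0\}/m$.

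If $G\ge0$, it follows that $E(t+\eta)\le1.03B(t)\le4B(t+\eta)$. If $G<0$ in case (b), then $E$ does not increase.

Let $G<0$ in case (a). A neuron with $z_j\ge1/2$ moves by at most $5\eta B/\sqrt m\le1/4$. Its term therefore changes by exactly $\eta(p_j-r)/m\le\eta G/m$. Hence

$$E(t+\eta)\le E+\frac{\eta G}{10}+\frac{\eta B}{100}\le4B\Big(1-\frac\eta{20}\Big)\le4B(t+\eta).\qquad∎$$

**Lemma 6 (Two Fronts).** Suppose both output signs occur and, in one step,

$$\Delta z_j=\xi_j-\varkappa\,\eta_j\mathbb I\{z_j\ge0\}r,\qquad0\le\varkappa\le1,\qquad|\Delta z_j|\le\mu .$$

Let the numbers $q_j$ lie in $[0,\mu]$ before and after the step, and suppose $\xi_j+\Delta q_j\le\xi$ for all $j$. Put

$$Z_\pm=\max_{a_j=\pm1}(z_j+q_j),\qquad M=\max\{Z_+,\,Z_-,\,Z_++Z_-\}.$$

Then $\Delta M\le\max\{\xi',2\xi'\}$, where $\xi'=\xi+\eta(|y|/\sqrt m+3\mu)$.

**Remark.** A large residual can hold up the neurons of one sign only by lowering those of the other sign equally.

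**Proof.** If $|r|\le|y|+3\mu\sqrt m$, each $z_j+q_j$ increases by at most $\xi'$, and the claim follows.

Otherwise assume, by symmetry, that $r>|y|+3\mu\sqrt m$. Then some positive neuron has $z_j>3\mu$, so $Z_+>2\mu$ after the step. The neuron attaining this new maximum has $z_j>\mu$ after the step, so it was active before the step. With $u=\varkappa\eta r/\sqrt m\ge0$, we obtain

$$\Delta Z_+\le\xi-u,\qquad\Delta Z_-\le\xi+u .$$

After the step $Z_+>0$, so $M=\max\{Z_+,Z_++Z_-\}$ there. Hence $\Delta M\le\max\{\xi,2\xi\}$. ∎

### 4.5 Tracking the Drivers and Relays

Round the following three times up to multiples of $\eta$:

$$t_0=1/s,\qquad t_1=\sqrt\gamma/\lambda,\qquad T=\tfrac54\lambda^{-1}\log(1/\gamma).$$

Define the ideal force, two transients and an error level by

$$F(t)=F_0e^{-\lambda t},\quad\omega(t)=100\sqrt\ell\,e^{-t/20},\quad\Lambda=(F_0+\sqrt K)\,\omega,\quad\mathcal E=\gamma^{3/2}F_0+\Lambda .$$

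From (2), $\ell\le s^{-2}$ and $F_0\ge s$, we get $\Lambda(t_0)=o(F_0)$ and

$$\lambda\!\int_0^\infty\!\omega=o(1),\qquad\frac{F_0t_0+\int_0^\infty\Lambda}{\sqrt m}=O(\gamma^4),\qquad\frac{\int_0^T\mathcal E}{\sqrt m}=O(\gamma^{1/4}\sqrt\ell). \tag{4}$$

**Lemma 7 (Trajectory up to Time $T$).** On $[0,T]$, condition (G) holds, together with:

- (A1) $\|r_D+e^{-\lambda t}y_D\|\le\sqrt N(\gamma^{3/2}+\omega)$.
- (A2) $|r_*|\le\sqrt\gamma F_0+\Lambda$.
- (A3) For every relay, $z_{hj}\ge1/2$ whenever $z_{hj}(0)\ge1$. The same holds for the target when $t\le t_0$.

Moreover,

$$|F_j-F|+|\sqrt Kr_h-F|=O(\mathcal E),\qquad\sqrt K\,\Delta z_{hj}=\eta_j\big((1-\psi_{hj})F+O(\mathcal E)\big). \tag{5}$$

**Proof.** Conditions (G) and (A1)–(A3) hold at time $0$. We assume them on $[0,t]$, with $t<T$, and prove them at $t+\eta$. They contain no unspecified constants, so constants do not accumulate during the induction.

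**Step 1: The relays.** Lemma 4(a) and (A1) give $F_j=F+O(\mathcal E)$, and (A2) gives $\gamma|r_*|\le\mathcal E$. Apply Lemma 5(a) to each relay, with $Q=F/\sqrt K$ and $B=C\mathcal E/\sqrt K$. Its numerical hypotheses hold because $\eta\le N^{-2}$ and $\lambda=o(1)$. Its initial condition follows from Lemma 3(1). This proves (5), and also $U_j=O(F+\mathcal E)$.

By (4) and (5), a relay preactivation that starts at height at least $1$ moves by $O(\gamma^{1/4})$. By (3) and (4), every target preactivation moves by $O(\gamma^4)$ before $t_0$. This proves (A3).

**Step 2: The target residual.** The external force on the target in (3) is $O(\gamma(F_0+\Lambda))$. Before $t_0$, apply Lemma 5(a) with $Q=0$ and $B=C\gamma F_0+\Lambda/4$. After $t_0$, apply Lemma 5(b) with $B=2C\gamma F_0$. We obtain $|r_*|\le8C\gamma F_0+\Lambda$, which proves (A2).

**Step 3: Displacements.** By (A1) and (4), $\lambda\int_0^{t+\eta}\|r_D\|=O(\sqrt N)$. Summing (3) and using (2) gives, on $[0,t+\eta]$,

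$$|w_j\cdot v|=O(\sqrt\ell/\gamma),\qquad\|\zeta_j-g_j\|=O\big(\sqrt{N/m}/s+\sqrt\ell\big)=O(\sqrt\ell/\gamma^2). \tag{6}$$

This proves (G), so Lemma 4(b) applies.

**Step 4: The centered driver residual.** At a time $\tau\le t+\eta$, compare the driver outputs with $f^\circ(b(\tau))$.

The neurons in $\mathcal A_\pm$ contribute $-s^2m^{-1}|\mathcal A_\pm|\int_0^\tau r_{D_\pm}$ to the difference. They also contribute a term from $w_j\cdot v$, whose norm is $O(s\sqrt{m\ell})$ by (6). The $O(\gamma^2m)$ neurons in $\mathcal B$ contribute $O(s\sqrt{m\ell})$, again by (6). Lemma 3(5) and (2) now yield

$$\Pi r_D(\tau)=-y_D-\lambda\int_0^\tau\Pi r_D+O(\gamma^2\sqrt N).$$

The vector $u=-y_D-\lambda\int_0^\tau\Pi r_D$ thus satisfies $\Delta u=-\eta\lambda(u+O(\gamma^2\sqrt N))$. Solving this recursion gives

$$\|\Pi r_D+e^{-\lambda\tau}y_D\|=O(\gamma^2\sqrt N).$$

**Step 5: The cluster means.** In one step, the biases in $\mathcal A_\pm$ change $\bar r_\pm$ by $-\eta\alpha^2Nm^{-1}|\mathcal A_\pm|\bar r_\pm$. The biases in $\mathcal B$ change it by $O(\eta\gamma^2\sqrt N\|r_D\|)$, and the $\zeta_j$ change it by $O(\eta(1+\omega))$. Therefore

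$$|\bar r_\pm(\tau+\eta)|\le(1-\eta N/3)|\bar r_\pm(\tau)|+C\eta N\gamma^2(1+\omega(\tau)).$$

Induction on $\tau$ gives $|\bar r_\pm|\le3C\gamma^2+\omega/4$. Together with Step 4, this proves (A1). ∎

### 4.6 Switching Off the Target

**Lemma 8 (A Zero Row of the Activation Matrix).** Every neuron satisfies $z_{*j}(T)\le-10\sqrt\ell$.

**Proof.** Let $\nu=\eta F/\sqrt m$ and $\mu=\eta F_0/\sqrt m$. On $[t_0,T)$ we have $F\ge\gamma^{5/4}F_0$, so $\mathcal E=O(\gamma^{1/4}F)$. Thus (5) becomes

$$\sqrt K\,\Delta z_{hj}=a_j\nu\big(1-\psi_{hj}+O(\gamma^{1/4})\big). \tag{7}$$

Before $t_0$, every $z_{hj}$ has moved by $o(1)$, by (4) and (5).

On $[t_0,T)$, equation (3) and Lemma 7 show that $|\Delta z_{*j}|\le\mu$. They also show that the target evolves as in Lemma 6, with $\varkappa=1-\gamma^2$ and

$$\xi_j=\frac\gamma{\sqrt K}\sum_h\Delta z_{hj}-\frac\gamma4\eta_jF_j=\frac\gamma{\sqrt K}\sum_h\Delta z_{hj}-\gamma a_j\nu\big(\tfrac14+O(\gamma^{1/4})\big).$$

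In particular $\xi_j\le2\gamma\nu$. We improve this bound on $[t_1,T)$.

**Negative neurons.** At least $0.4K$ relays are inactive at $t_0$, and by (7) they remain inactive. Taking $q_j=0$, we get

$$\xi_j\le\gamma\nu\big(-0.4+0.25+O(\gamma^{1/4})\big)\le-\gamma\nu/8 .$$

**Positive neurons.** Let $H_j=\{h:z_{hj}(0)\ge-2\}$. By (2), the quantity $K^{-1/2}\sum_{t_0\le t<t_1}\nu$ is of order $\gamma^{-1/2}$. Hence (7) makes each $h\in H_j$ active at some time in $[t_0,t_1]$. From then on $z_{hj}\ge-\mu/\sqrt K$, because $z_{hj}$ rises whenever it is negative. On $[t_1,T]$, put

$$q_j=\frac\gamma{\sqrt K}\sum_{h\in H_j}\phi\Big(\frac{2\mu}{\sqrt K}-z_{hj}\Big)\in[0,3\gamma\mu].$$

Adding $\Delta q_j$ to $\xi_j$ replaces $\Delta z_{hj}$ by $\Delta\max\{z_{hj},2\mu/\sqrt K\}$ for each $h\in H_j$. This increment is zero when the relay is inactive, and is $O(\gamma^{1/4}\nu/\sqrt K)$ when it is active. At most $0.1K$ relays lie outside $H_j$. Hence

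$$\xi_j+\Delta q_j\le\gamma\nu\big(0.1-0.25+O(\gamma^{1/4})\big)\le-\gamma\nu/8 .$$

**Summation.** We have $\eta(y_*/\sqrt m+3\mu)\le2\gamma^{7/4}\nu$. Lemma 6, with $q_j=0$, gives $\Delta M\le5\gamma\nu$ on $[t_0,t_1)$. Introducing the $q_j$ at $t_1$ changes $M$ by $o(1)$. On $[t_1,T)$, Lemma 6 gives $\Delta M\le-\gamma\nu/10$.

By (2), $\sum_{t\ge0}\gamma\nu=(200+o(1))\sqrt\ell$. All but an $O(\sqrt\gamma)$ fraction of this sum comes from $[t_1,T)$. Since $M(t_0)\le7\sqrt\ell$, we conclude that

$$\max_jz_{*j}(T)\le M(T)\le\big(7-20+O(\sqrt\gamma)\big)\sqrt\ell\le-10\sqrt\ell.\qquad∎$$

### 4.7 Piecing Everything Together: The Failure Is Permanent

Let $R(t)=2\gamma^{5/4}\sqrt N\,e^{-\lambda(t-T)/2}$. By (A1), $\|r_D(T)\|\le R(T)$.

**Step 1: Decay of the driver residual keeps the target off.** Suppose $\|r_D\|\le2R$ on $[T,t]$. We show by induction that, on $[T,t+\eta]$, no neuron is active on the target, and (G) and (A3) hold.

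We have $|F_j|\le3\gamma sR$. By (5), $\sqrt K|r_h(T)|\le\gamma sR(T)$. While the induction hypothesis holds, Lemma 5(a) applies to each relay with $Q=0$ and $B=3\gamma sR/\sqrt K$. So $F_j$, $\sqrt Kr_h$ and $U_j$ are all $O(\gamma sR)$. By (2),

$$m^{-1/2}\int_T^\infty\gamma sR=O(\gamma^{1/4}\sqrt\ell).$$

After time $T$, therefore, $z_{hj}$ moves by $O(\gamma^{1/4})$, $z_{*j}$ moves by $O(\gamma^{5/4}\sqrt\ell)$, and $\zeta_j$ moves by $O(\gamma^{-3/4}\sqrt\ell)$. These movements fit within the margins left by Step 1 of Lemma 7, by Lemma 8 and by (6), respectively. This closes the induction.

Lemma 4(b) thus applies. Moreover, (3) gives

$$\Delta\zeta_j=-\eta_js\,(\psi_{ij}r_i)_{i\in D}+O(\gamma^2\eta sR/\sqrt m). \tag{8}$$

**Step 2: Blocks of steps.** It remains to prove the assumed decay. Neurons in $\mathcal B$ may cross many driver kinks in one step, so we work with blocks. Put $\Theta=\eta\lceil N/s^2\rceil$. Then

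$$\eta N\le2\lambda\Theta,\qquad N\Theta\le2\gamma .$$

Suppose $\|r_D\|\le2R$ on $[T,t]$, and suppose $\rho:=r_D(t)$ has norm at most $R_0:=R(t)$. Let $t'>t$ be the first time at which $t'=t+\Theta$ or $\|r_D(t')-\rho\|^2\ge\lambda\Theta R_0^2$. We will show that $\|r_D(t')\|\le R(t')$.

Before $t'$ we still have $\|r_D\|\le2R$, so Step 1 applies. A single step changes $r_D$ by $O(\eta NR_0)=O(\lambda\Theta R_0)$. Hence $V:=\max_{[t,t']}\|r_D-\rho\|$ satisfies $V^2\le2\lambda\Theta R_0^2$.

Write $b_j,\zeta_j$ for values at $t$ and $b_j',\zeta_j'$ for values at $t'$. Put $S^2=\sum_j(b_j'-b_j)^2$. Since $\phi$ is 1-Lipschitz,

$$\|r_D(t')-\rho\|\le\sqrt{2N}\,S+O(\lambda\Theta R_0). \tag{9}$$

Let $\Gamma_j(b,\zeta)=a_jm^{-1/2}\sum_{i\in D}\rho_i\phi(\epsilon_ib+s\zeta_i)$. Then

$$\langle\rho,r_D(t')-\rho\rangle=\sum_j\big[\Gamma_j(b_j',\zeta_j')-\Gamma_j(b_j,\zeta_j)\big].$$

We move $b_j$ first and $\zeta_j$ second.

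**Step 3: Moving the biases.** Suppose $b_j'>b_j$; the other case is symmetric. For a level $u\in[b_j,b_j')$, let $\tau\ge t$ be the first time with $b_j(\tau+\eta)>u$. Then $b_j(\tau)\le u$, so $\Delta b_j(\tau)>0$.

The indicator $\mathbb I\{\epsilon_iu+s\zeta_{ij}\ge0\}$ can differ from $\psi_{ij}(\tau)$ only if $j\in\mathcal B$ and

$$|\epsilon_iu+s\zeta_{ij}|\le\vartheta_i:=\max_{[t,t')}|\Delta b_j|+s\sum_{[t,t')}|\Delta\zeta_{ij}| .$$

By (3) and (8), $\|\vartheta\|=O((\eta N+s^2\Theta)R_0/\sqrt m)=O(\lambda\Theta R_0/\sqrt m)$. Comparing with the formula for $\Delta b_j(\tau)$ and using $\alpha\le1$, we get, for almost every $u$,

$$\partial_b\Gamma_j(u,\zeta_j)\le-\frac{\Delta b_j(\tau)}\eta+\sqrt{\frac{2N}m}\,V+\frac{\mathbb I\{j\in\mathcal B\}}{\sqrt m}\sum_i|\rho_i|\,\mathbb I\{|\epsilon_iu+s\zeta_{ij}|\le\vartheta_i\}.$$

Now integrate over $u$. The levels assigned to one $\tau$ form an interval of length at most $\Delta b_j(\tau)$, and there are at most $\Theta/\eta$ such intervals. By Cauchy–Schwarz, the first term integrates to at most $-(b_j'-b_j)^2/\Theta$. The last term integrates to at most $2R_0\|\vartheta\|/\sqrt m$, and it is present for only $O(\gamma^2m)$ neurons. Summed over $j$, the biases contribute at most

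$$-S^2/\Theta+\sqrt{2N}\,VS+O(\gamma^2\lambda\Theta R_0^2).$$

**Step 4: Moving the $\zeta_j$.** For $j\in\mathcal A_\pm$, the function $\Gamma_j(b_j',\cdot)$ is affine between $\zeta_j$ and $\zeta_j'$. By (8) and $V=o(R_0)$, its change is

$$-s^2(t'-t)\|\rho_{D_\pm}\|^2/m+O(\gamma^2\lambda\Theta R_0^2/m).$$

For $j\in\mathcal B$ the change is $O(\lambda\Theta R_0^2/m)$. The total over all neurons is $-\lambda(t'-t)\|\rho\|^2+O(\gamma^2\lambda\Theta R_0^2)$.

**Step 5: Contraction.** Expand

$$\|r_D(t')\|^2=\|\rho\|^2+2\langle\rho,r_D(t')-\rho\rangle+\|r_D(t')-\rho\|^2 .$$

Insert (9) and Steps 3 and 4. Use $4NS^2\le S^2/(2\Theta)$ and $2\sqrt{2N}VS\le S^2/(2\Theta)+4N\Theta V^2$. The result is

$$\|r_D(t')\|^2\le\big(1-2\lambda(t'-t)\big)R_0^2-S^2/\Theta+O(\gamma\lambda\Theta R_0^2).$$

If $t'=t+\Theta$, the right side is at most $(1-\lambda\Theta)R_0^2$. Otherwise, (9) and the stopping rule force $S^2\ge\lambda\Theta R_0^2/(8N)$. Then $S^2/\Theta\ge\lambda\Theta R_0^2/(16\gamma)$, and the same bound follows.

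In both cases $\|r_D(t')\|\le R(t')$. Induction over blocks proves $\|r_D\|\le2R$ for all $t\ge T$.

**Step 6: The limit.** Each padding sample is orthogonal to all other inputs. Apply Lemma 5(a) to it with $Q=0$ and $B=\omega$. Hypothesis (a) persists because its preactivations move by at most $4\int_0^\infty\omega/\sqrt m=o(1)$.

Thus every residual other than $r_*$ decays exponentially, and the target contributes no gradient after $T$. By (1), the weights converge. At the limit all $z_{*j}$ are at most $-9\sqrt\ell$, and all other samples are fitted. Hence $\mathcal L\ge y_*^2/2$ in a neighborhood of the limit, with equality at the limit itself.

Zero loss is attainable, since the inputs are linearly independent and both output signs occur. Finally, $y_*=\min\{1,\gamma^6N/(100\sqrt{m\ell})\}$. This proves Theorem 1. ∎

### 4.8 The Matching Upper Bound

**Lemma 9 (Descent over Many Small Steps).** For all $n$ and $\varepsilon>0$ there is an integer $J\ge5$ with the following property. Let $x_1,\dots,x_n$ and $\rho\in\mathbb R^n$ be unit vectors, and let $\|\rho^k-\rho\|\le1/J$ for $k<J$. Starting from any $u_0$, let

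$$u_{k+1}=u_k-J^{-1}\sum_i\mathbb I\{u_k\cdot x_i\ge0\}\rho^k_ix_i .$$

Then $g(u)=\sum_i\rho_i\phi(u\cdot x_i)$ satisfies $g(u_J)-g(u_0)\le-\|u_J-u_0\|^2+\varepsilon$.

**Proof.** We may work in $\mathbb R^n$. Suppose there are counterexamples with $J\to\infty$, and assign time $k/J$ to step $k$. Pass to a subsequence along which:

- the vectors $x_i$ and $\rho$ converge, and $u_0\cdot x_i\to z_i\in[-\infty,\infty]$;
- the linear interpolations of $u_k-u_0$ converge uniformly to a Lipschitz path $p$ on $[0,1]$;
- the indicators converge weak-$*$ to functions $\chi_i$.

Then $\dot p=-\sum_i\chi_i\rho_ix_i$. Almost everywhere on $\{z_i+p\cdot x_i\ne0\}$, we have $\chi_i=\mathbb I\{z_i+p\cdot x_i>0\}$. Almost everywhere on its complement, $\dot p\cdot x_i=0$. Consequently, with Lebesgue integrals,

$$g(u_J)-g(u_0)\to\sum_i\rho_i\int_0^1\chi_i\,\dot p\cdot x_i\,d\tau=-\int_0^1\|\dot p\|^2d\tau\le-\|p(1)\|^2 .$$

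This is a contradiction. ∎

**Proof of Theorem 2.** The initial outputs are 1-subgaussian, so $\mathbb E\exp(f(W(0),x_i)^2/4)\le\sqrt2$. Jensen's and Markov's inequalities give $\|r(0)\|^2\le10n\log(3/\delta)$ with probability at least $1-\delta/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every sample has at least $0.15m$ neurons with $z_{ij}(0)\ge1$. Assume both events. For large $C$ we then have $8\|r(0)\|/\sigma\le\sqrt m/10$.

Take $J$ from Lemma 9 with $\varepsilon=\sigma^2/64$. Set $\eta_0=1/(2nJ^2)$ and $\Theta=\eta J$.

Consider a block of $J$ steps that starts with residual $r\neq0$, where $\|r\|\le\|r(0)\|$, and with $\|W-W(0)\|_F\le\sqrt m/10$. Let $r'$ be its final residual and $S$ its Frobenius displacement. A step changes the residual by at most $\eta n$ times its norm. So the residual stays within $\|r\|/J$ of $r$ during the block.

At the start of the block, at most $m/25$ neurons have moved by $1/2$ or more. During the block every neuron moves by less than $1/2$. Each sample therefore has at least $m/10$ neurons that are active throughout the block. Let $\bar r$ be the average residual over the block. By (1),

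$$S^2\ge\frac{\sigma^2}m\sum_{i,j}\Big(\int\psi_{ij}r_i\Big)^2\ge\frac{\sigma^2\Theta^2}{10}\|\bar r\|^2\ge\frac{\sigma^2\Theta^2}{16}\|r\|^2 . \tag{10}$$

Apply Lemma 9 to each neuron, with $\rho=a_jr/\|r\|$ and $u=\sqrt m\,w_j/(\Theta\|r\|)$. Summing over neurons and using (10) gives

$$\langle r,r'-r\rangle\le-S^2/\Theta+\varepsilon\Theta\|r\|^2\le-3S^2/(4\Theta).$$

Also $\|r'-r\|^2\le nS^2\le S^2/(2\Theta)$. Hence $\|r'\|^2\le\|r\|^2-S^2/\Theta$. By (10), this implies

$$\|r'\|^2\le(1-\sigma^2\Theta/16)\|r\|^2,\qquad S\le8(\|r\|-\|r'\|)/\sigma .$$

The second inequality telescopes, so the assumptions on the block hold for every later block. The first inequality, together with the bound on the residual within a block, gives the stated rate. ∎

## 5. Concluding Remarks, Conjectures and Reflections

On linearly independent inputs, the worst-case width is governed by $n/\sigma^2$, the squared distance that the labels can force the weights to travel. When $m$ exceeds a large multiple of this quantity, every sample keeps many active neurons. When $m$ is smaller by a logarithmic factor, the same motion can be directed so that one sample loses all of them. Raising $d$ beyond $n$ changes neither bound.

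The results have limits. The lower bound on $m^*$ requires $\sigma\le c'/\sqrt{\log n}$, and it uses the fixed output signs of the model. The example leaves a single sample unfitted, and its constants are far from practical. Theorem 2 has no explicit step size. He's conjectures on deep networks and on phase transitions are not addressed.

We end with two conjectures.

1. The logarithm can be removed, so that $m^*(n,\sigma)\asymp n/\sigma^2$ in the range treated here.
2. At width $n/\operatorname{polylog}(n)$, there are datasets with $\sigma_{\min}(X)\ge1/\operatorname{polylog}(n)$ on which GD leaves a constant fraction of the samples unfitted.
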